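\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\mathsf d}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\begin{frontmatter}

\title{Restoration of Uniqueness by a Fast Regime-Switching Drift for Two Classes of Conditional Mean-Field Forward-Backward Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fully coupled forward-backward stochastic differential equations whose only common noise is a finite-state Markov chain, and we show that the chain can replace the usual monotonicity conditions. The coefficients are Lipschitz, the backward data and the drift differences between regimes are bounded, and the chain adds a centered velocity to the forward equation. When the velocities and the switching rate exceed thresholds determined by the data and the horizon, we prove existence and uniqueness in two cases. In the first, the velocities span the state space and the equation is finite-dimensional, as is the equation for the conditional mean in a linear quadratic game. In the second, the data depend on the whole conditional law in an order-preserving way, and two regimes suffice in every dimension. The velocity threshold is independent of the rate, so the added noise can be arbitrarily small in mean square. For the scalar linear quadratic game with terminal coupling and any irreducible two-state chain, we find the exact threshold. If the oscillation of the coupling is less than twice the smaller speed, fast switching gives uniqueness on all horizons. If it is greater and the coupling is nondecreasing, uniqueness fails on long horizons for every rate. We apply the results to games with indefinite weights and to games with strategic complementarities.
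\end{abstract}

\end{frontmatter}

\section{Introduction}

Optimal controls and mean-field equilibria are described by fully coupled forward-backward stochastic differential equations (FBSDEs). Lipschitz continuity gives unique solvability only on short intervals. On long intervals one usually needs either a monotonicity condition \cite{PW} or a nondegenerate Brownian motion in the forward equation \cite{MPY,D02}; see also \cite{MWZZ}. The second mechanism underlies the restoration of uniqueness in mean-field games. It has been established for linear quadratic (LQ) games with Brownian common noise \cite{FT,DFT}, for finite-state games with Wright--Fisher noise \cite{BCCD}, and for games with infinite-dimensional noise \cite{D19,DO}.

In a regime-switching population, the common noise is a Markov chain, and the limiting distribution is a conditional law given the history of the chain \cite{NYH}. The resulting conditional mean-field FBSDEs (CMF-FBSDEs) have been solved globally under monotonicity conditions \cite{RNY,WC,WX}. Guo, Wang and Wang \cite{GWW} stress the difficulty of going beyond these conditions. They solve linear Hamiltonian systems for which a regime-dependent change of the cost makes the weights definite. In their criterion the transition rates enter the transformed weights, so that one regime can compensate for another.

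This suggests asking whether the switching itself can make a nonlinear, nonmonotone system well posed. The Brownian arguments do not apply. A switching drift produces a noise with Lipschitz paths, and no equivalent change of measure removes the coupled drift. Moreover, the chain makes no jump on a given interval with positive probability, so the transition operators do not smooth discontinuous functions.

We show that the answer is nevertheless positive. The contributions are the following.
\begin{itemize}
\item Under Lipschitz and boundedness assumptions, sufficiently large velocities and any sufficiently high switching rate give a unique solution (Theorem~\ref{thm:main}). This holds for finite-dimensional equations with no sign condition, provided that the velocities span the state space. It also holds, with two regimes, for equations with order-preserving dependence on the whole conditional law.
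\item For the scalar game of \cite{DFT}, with the Brownian common noise replaced by a two-state switching drift, we determine the exact critical oscillation of the terminal coupling (Theorem~\ref{thm:sharp}). This transition is absent for Brownian noise, where every positive intensity gives uniqueness.
\item Examples show that the spanning condition, the order condition and the lower bound on the rate cannot be omitted. As applications of Theorem~\ref{thm:main}, we obtain unique equilibria for indefinite LQ games with bounded Lipschitz interactions through the conditional mean, and for nonconvex games with strategic complementarities and bounded marginal costs.
\end{itemize}
To our knowledge, restoration of uniqueness by a finite-state chain has not been proved before.

Several earlier ideas enter the proofs. We extend a decoupling field over short intervals as in \cite{D02,MWZZ}, using a notion of Lipschitz solution close to that of \cite{BLL}. Varying the jump times is a standard way to prove absolute continuity for randomly switched flows \cite{BH,BLMZ}. We use it to obtain an inequality of the type introduced in \cite{HM}, for a drift that contains the unknown field. Comparison principles for submodular games are developed in \cite{Di,MZ}, where they yield extremal equilibria. The comparison of an equilibrium with its translates goes back to the binary-action model of \cite{FP}.

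In finite dimension and without Brownian noise, the decoupling field solves a hyperbolic relaxation system. For balance laws with a convex entropy, small Sobolev data give global smooth solutions under the Shizuta--Kawashima condition \cite{HN,Yo}. Our spanning condition plays a similar role, but we need no conservation form, entropy or decay at infinity. It is known that sufficiently fast shocks have no smooth profile \cite{BR}, and critical thresholds for other relaxation systems are studied in \cite{LL,BL}. The main point of Theorem~\ref{thm:sharp} is global regularity for slowly varying data of every amplitude below that of the critical profile.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:main} gives the general theorem, and Section~\ref{sec:sharp} gives the exact threshold. Sections~\ref{sec:ex} and~\ref{sec:app} contain examples and applications, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

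\section{Problem Formulation}\label{sec:form}

On $\R^n$ and $\R^m$ we use the maximum norm $|\cdot|$ and the componentwise order, and we write $\mathbf 1=(1,\dots,1)$. Let $\mathcal P$ be the set of probability measures on $\R^n$, with the Borel $\sigma$-field of weak convergence. Let $\mathcal W_\infty(\mu,\mu')\in[0,\infty]$ be the least $e$ for which $\mu$ and $\mu'$ have a coupling concentrated on $\{|x-x'|\le e\}$. For $z=(x,\mu)$ and $z'=(x',\mu')$, set
\[
\dist(z,z')=\max\{|x-x'|,\mathcal W_\infty(\mu,\mu')\},\qquad z+a=(x+a,\mu*\delta_a)\quad(a\in\R^n).
\]
We write $\mu\preceq\mu'$ if some coupling is concentrated on $\{x\le x'\}$, and $z\preceq z'$ if $x\le x'$ and $\mu\preceq\mu'$.

Fix an irreducible generator $\Lambda=(\Lambda^{\ell j})$ on $\mathbb D=\{1,\dots,d\}$, $d\ge2$, with invariant law $\pi$. Fix velocities $v_\ell\in\R^n$ with $\sum_\ell\pi_\ell v_\ell=0$, and put
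\[
\mathcal V=\operatorname{span}\{v_\ell\}=\operatorname{span}\{v_\ell-v_j\}.
\]
Given a rate $\lambda>0$ and a speed $c>0$, let $\theta$ be a chain with generator $\lambda\Lambda$ and $\theta_0=\ell_0$. The switching noise is
\[
\Gamma_t=c\int_0^tv_{\theta_s}\dd s.
\]
Since $v$ is centered, there are $\varpi_\ell\in\R^n$ with $\sum_j\Lambda^{\ell j}\varpi_j=v_\ell$. The process $\varpi_{\theta_t}-\varpi_{\theta_0}-(\lambda/c)\Gamma_t$ is a martingale with second moment at most $C\lambda t$. Hence
\begin{equation}\label{eq:small}
|\E\Gamma_T|\le Cc/\lambda,\qquad \E\sup_{t\le T}|\Gamma_t|^2\le Cc^2\bigl(T/\lambda+1/\lambda^2\bigr),
\end{equation}
where $C$ depends only on $(\Lambda,v)$.

Let $W$ be a Brownian motion and $\xi$ a square-integrable random vector, with $W,\xi,\theta$ independent. Let $\mathbb F$ and $\mathbb F^\theta$ be the augmented filtrations of $(\xi,W,\theta)$ and of $\theta$. For a constant matrix $\sigma$, possibly zero, consider the CMF-FBSDE
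\begin{equation}\label{eq:main}
\left\{\begin{aligned}
X_t&=\xi+\int_0^tb(\theta_s,s,X_s,Y_s)\dd s+\Gamma_t+\sigma W_t,\qquad \mu_t=\operatorname{Law}(X_t\mid\mathcal F_t^\theta),\\
Y_t&=\E\Bigl[g(\theta_T,X_T,\mu_T)+\int_t^Tf(\theta_s,s,X_s,\mu_s,Y_s)\dd s\Bigm|\mathcal F_t\Bigr].
\end{aligned}\right.
\end{equation}
A solution is an $\mathbb F$-adapted c\`adl\`ag pair $(X,Y)$ in $\R^n\times\R^m$ with square-integrable supremum. Martingale representation turns the second line into the usual backward equation. We make the following assumptions.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3em]
\item\label{A1} The maps $b,f,g$ are Borel, and $b(\ell,\cdot,0,0)$ is bounded. They are $L$-Lipschitz in $z=(x,\mu)$ for $\dist$, and $b,f$ are $L_0$-Lipschitz in $y$.
\item\label{A2} The quantities $|g(\ell,z)|$, $|f(\ell,t,z,0)|$ and $|b(\ell,t,x,0)-b(j,t,x,0)|$ are bounded by a constant $M_0>0$.
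\end{enumerate}
Lipschitz continuity for any Wasserstein distance implies Lipschitz continuity for $\mathcal W_\infty$. By Gronwall's inequality, every solution satisfies
\[
|Y_t|\le M:=M_0(1+T)e^{L_0T}.
\]

We treat two cases.
\begin{enumerate}[label=\textbf{(S)},leftmargin=3em]
\item\label{S} (Spanning case.) $\mathcal V=\R^n$, and $f,g$ do not depend on $\mu$.
\end{enumerate}
\begin{enumerate}[label=\textbf{(O)},leftmargin=3em]
\item\label{O} (Ordered case.) $m=n$ and $\mathbf 1\in\mathcal V$. The component $b^i$ depends on $(x,y)$ only through $(x^i,y^i)$ and is nondecreasing in $y^i$. The component $f^i$ depends on $y$ only through $y^i$. Both $f^i$ and $g^i$ are nondecreasing in $\mu$ and in $x^j$ for $j\ne i$.
\end{enumerate}
Case \ref{S} covers the equation for the conditional mean of an LQ game, and case \ref{O} covers games with strategic complementarities; see Section~\ref{sec:app}. Without $\Gamma$, uniqueness can fail in both cases.

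\medskip
\noindent\textbf{Problem RU.} Find conditions on $(c,\lambda)$ under which \eqref{eq:main} has exactly one solution for every $(\xi,\ell_0)$.

\section{Spanning and Ordered Cases}\label{sec:main}

A \emph{field} on an interval $I$ is a bounded Borel map $U:\mathbb D\times I\times\R^n\times\mathcal P\to\R^m$ that is Lipschitz in $z$, uniformly in $(\ell,t)$. Write $b^U(\ell,t,z)=b(\ell,t,x,U(\ell,t,z))$. Fix $t\in I$, $z=(x,\mu)$ and a path of $\theta$. For all $\bar x\in\R^n$ and all continuous paths $w$, consider
\begin{equation}\label{eq:flow}
X_s(\bar x,w)=\bar x+\int_t^sb^U(\theta_r,r,X_r(\bar x,w),\mu_r)\dd r+\Gamma_s-\Gamma_t+\sigma(w_s-w_t),
\end{equation}
where $\mu_s$ is the image under $X_s$ of the product of $\mu$ and Wiener measure.

Every solution of \eqref{eq:flow} is at bounded distance from the solution for $U=0$. Moreover, the $\mathcal W_\infty$ distance between two image measures is at most the uniform distance between the maps. Picard iteration in the supremum over $(s,\bar x,w)$ therefore gives a unique solution, measurable in all the data. We call $Z_s^{t,z}=(X_s(x,W),\mu_s)$ the \emph{flow} of $U$. Uniqueness and the independence of Brownian increments give the flow property, so $(\theta_s,Z_s^{t,z})$ is Markov. If $b^U$ is $\gamma$-Lipschitz, then Gronwall's inequality, applied to all pairs with $|\bar x-\bar x'|\le\dist(z,z')$, gives
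\begin{equation}\label{eq:lip}
\dist(Z_s^{t,z},Z_s^{t,z'})\le e^{\gamma(s-t)}\dist(z,z').
\end{equation}
We write $\E_{\ell,t}$ for the expectation when $\theta_t=\ell$.

\begin{Definition}
A field $U$ on $[t_0,T]$ is a decoupling field if $U(\cdot,T,\cdot)=g$ and, for all $\ell$, $z$ and $t_0\le t\le t_1\le T$,
\begin{equation}\label{eq:dec}
U(\ell,t,z)=\E_{\ell,t}\Bigl[U(\theta_{t_1},t_1,Z_{t_1}^{t,z})+\int_t^{t_1}f\bigl(\theta_s,s,Z_s^{t,z},U(\theta_s,s,Z_s^{t,z})\bigr)\dd s\Bigr].
\end{equation}
\end{Definition}
Every decoupling field is bounded by $M$. The first lemma contains the local theory.

\begin{Lemma}\label{lem:local}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item Let $U$ be a decoupling field on $[t_1,T]$ that is $K$-Lipschitz at time $t_1$, where $K\ge1$. Put $\gamma=L+L_0+2L_0K$, and let $\gamma h\le1/4$. Then $U$ extends to a decoupling field on $[(t_1-h)^+,T]$ that is $2K$-Lipschitz on the added interval. If $f$ and $U$ do not depend on $\mu$, neither does the extension.
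\item If there is a decoupling field $U$ on $[0,T]$, then \eqref{eq:main} has a unique solution for every $(\xi,\ell_0)$, and $Y_t=U(\theta_t,t,X_t,\mu_t)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See \ref{app:local}.
\end{proof}

The next lemma is the source of regularization. Over a time $1/\lambda$, a fixed fraction of the Lipschitz constant in the directions of $\mathcal V$ is replaced by a term that involves only the supremum norm.

\begin{Lemma}\label{lem:shift}
Assume \ref{A1}. There are $\omega\in(0,1/2]$ and $C_*\ge1$, depending only on $(\Lambda,v)$, with the following property. Let $h=1/\lambda$. Let $U$ be a field on $[t,t+h]$ such that $b^U$ is $\gamma$-Lipschitz, $\gamma h\le1$, and $|b^U(\ell,\cdot)-b^U(j,\cdot)|\le\rho$ for all $\ell,j$. Let $\varphi(\ell,\cdot)$ be Borel, $K$-Lipschitz and bounded by $M$. Then $\mathcal T\varphi(\ell,z)=\E_{\ell,t}\varphi(\theta_{t+h},Z^{t,z}_{t+h})$ satisfies
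\[
|\mathcal T\varphi(\ell,z+a)-\mathcal T\varphi(\ell,z)|\le\Bigl[\Bigl(1-\omega+C_*\Bigl(\gamma h+\frac\rho c\Bigr)\Bigr)K+\frac{C_*M\lambda}{c}\Bigr]|a|,\qquad a\in\mathcal V.
\]
\end{Lemma}
\begin{proof}
See \ref{app:shift}.
\end{proof}

In case \ref{O}, the following lemma reduces all directions in $\R^n\times\mathcal P$ to the single direction $\mathbf 1$.

\begin{Lemma}\label{lem:order}
Assume \ref{A1}, \ref{A2} and \ref{O}, and put $\kappa_t=(1+L)e^{(L+L_0)(T-t)}-1$. For every decoupling field $U$, the map $V(\ell,t,z)=U(\ell,t,z)+\kappa_tx$ is nondecreasing in $z$.
\end{Lemma}
\begin{proof}
See \ref{app:order}.
\end{proof}

Set $\bar\kappa=1+L$ in case \ref{S} and $\bar\kappa=(1+L)e^{(L+L_0)T}$ in case \ref{O}. Our first main result solves \textbf{Problem RU} in both cases.

\begin{Theorem}\label{thm:main}
There is a constant $C_0$, depending only on $(\Lambda,v)$, with the following property. Assume \ref{A1}, \ref{A2}, and either \ref{S} or \ref{O}. If
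\begin{equation}\label{eq:thr}
c\ge C_0(M_0+L_0M),\qquad \lambda\ge C_0(1+L_0)\bar\kappa,
\end{equation}
then \eqref{eq:main} has a unique solution for every $(\xi,\ell_0)$. Moreover, $Y_t=U(\theta_t,t,X_t,\mu_t)$ for a decoupling field $U$ with Lipschitz constant at most $C_0(\bar\kappa+M\lambda/c)$.
\end{Theorem}
\begin{proof}
Put
\[
h=\frac1\lambda,\qquad K=\frac8\omega\Bigl(\frac{C_*M\lambda}c+\bar\kappa\Bigr),\qquad \gamma=L+L_0+2L_0K,\qquad \rho=M_0+2L_0M.
\]
By \eqref{eq:thr}, $\gamma h\le(17+16C_*)/(\omega C_0)$ and $\rho/c\le2/C_0$. Take $C_0=70C_*^2/\omega^2$. Then
\[
C_*(\gamma h+\rho/c)\le\omega/2,\qquad \gamma h\le1/4,\qquad 2K\le C_0(\bar\kappa+M\lambda/c).
\]

Suppose that a decoupling field on $[t_1,T]$ is $K$-Lipschitz at time $t_1$. This is true for $t_1=T$. Lemma~\ref{lem:local}(i) extends the field to $[(t_1-h)^+,T]$. If $t_1\le h$, the construction is complete. Otherwise, let $t=t_1-h$. We show that $U$ is $K$-Lipschitz at time $t$.

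On $[t,t_1]$, the maps $b^U$ and $z\mapsto f(\ell,s,z,U(\ell,s,z))$ are $\gamma$-Lipschitz, and the regime differences of $b^U$ are at most $\rho$. Apply Lemma~\ref{lem:shift} to the first term of \eqref{eq:dec} and \eqref{eq:lip} to the second. Since $\gamma he^{\gamma h}\le1$, we obtain
\begin{equation}\label{eq:dir}
|U(\ell,t,z+a)-U(\ell,t,z)|\le K'|a|\quad(a\in\mathcal V),\qquad K'=\Bigl(1-\frac\omega2\Bigr)K+\frac{C_*M\lambda}c+1.
\end{equation}
The choice of $K$ gives $K'+2\bar\kappa\le K$. In case \ref{S}, this proves the claim.

In case \ref{O}, let $e=\dist(z,z')<\infty$. Then $z-e\mathbf 1\preceq z'\preceq z+e\mathbf 1$. By Lemma~\ref{lem:order},
\[
V(\ell,t,z-e\mathbf 1)\le V(\ell,t,z')\le V(\ell,t,z+e\mathbf 1).
\]
Together with \eqref{eq:dir}, this gives $|V(\ell,t,z')-V(\ell,t,z)|\le(K'+\bar\kappa)e$. Therefore $|U(\ell,t,z')-U(\ell,t,z)|\le(K'+2\bar\kappa)e\le Ke$.

After finitely many steps we have a $2K$-Lipschitz decoupling field on $[0,T]$, and Lemma~\ref{lem:local}(ii) applies.
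\end{proof}

\begin{Remark}
The speed threshold depends on neither $L$ nor $\lambda$. We may therefore fix $c$ and let $\lambda\to\infty$. By \eqref{eq:small}, the added noise then tends to zero, while uniqueness persists. Case \ref{S} can be realized with $n+1$ regimes, and case \ref{O} with the two velocities $\pm\mathbf 1$. If $f=0$, one can take $M=M_0$, and in case \ref{S} the thresholds are then independent of $T$.
\end{Remark}

\section{Scalar Case: The Exact Threshold}\label{sec:sharp}

Let $n=m=1$, and let $g:\R\to\R$ be bounded and Lipschitz. Consider
\begin{equation}\label{eq:scalar}
X_t=x+\int_0^tY_s\dd s+\Gamma_t,\qquad Y_t=\E[g(X_T)\mid\mathcal F_t^\theta].
\end{equation}
Here $X$ is the conditional mean in a game in which each player controls a drift $u$, pays $\frac12\int_0^Tu_t^2\dd t$, and receives $g(X_T)$ times his or her terminal state. This is the basic form of the model in \cite{DFT}, with $\Gamma$ as the common noise. Put
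\[
\osc g=\sup g-\inf g,\qquad v_*=\min\Bigl\{\max_\ell v_\ell,\,-\min_\ell v_\ell\Bigr\}.
\]

\begin{Theorem}\label{thm:sharp}
Let $g$ be bounded and Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item Let $d=2$ and $\osc g<2cv_*$. There is $\varepsilon>0$, depending only on $\Lambda$, $v$ and $(\osc g)/c$, such that if $g'\le\varepsilon\lambda$ almost everywhere, then \eqref{eq:scalar} has a unique solution for all $T$, $x$ and $\ell_0$.
\item Let $d$ be arbitrary, let $g$ be nondecreasing, and let $\osc g>2cv_*$. For every $\lambda$, every $\ell_0$ and every sufficiently large $T$, there is $x$ for which \eqref{eq:scalar} has at least two solutions.
\end{enumerate}
\end{Theorem}
\begin{proof}
See \ref{app:sub} for (i) and \ref{app:super} for (ii).
\end{proof}

For two regimes, the critical oscillation equals $2c\min(\pi_1,\pi_2)|v_1-v_2|$. Unless the chain is symmetric, it is strictly smaller than the gap $c|v_1-v_2|$ between the two drifts.

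We record a fact used below. For a bounded $\mathbb F^\theta$-progressive process $Y$, define $X^Y$ by the first equation in \eqref{eq:scalar}, and set $(\Psi Y)_t=\E[g(X_T^Y)\mid\mathcal F^\theta_t]$. If $g$ is nondecreasing, then $\Psi$ preserves order. Hence, if $\Psi Y\le Y$, the iterates $\Psi^kY$ decrease to a solution by dominated convergence. Similarly, if $\Psi Y\ge Y$, they increase to a solution.

\section{Examples}\label{sec:ex}

Theorem~\ref{thm:sharp}(ii) shows that a lower bound on $c$ is needed. The following examples concern the other hypotheses of Theorem~\ref{thm:main}. In each of them $f=0$, $\sigma=0$, and \ref{A1} and \ref{A2} hold. Let $\psi(r)=\max\{-1,\min\{r,1\}\}$.

\medskip
\noindent\textbf{Example 1} (the spanning condition). Suppose that $\mathcal V\ne\R^n$, and let $e$ be a Euclidean unit vector orthogonal to $\mathcal V$. Take $m=1$, $\xi=0$, $b=ye$ and $g(x)=\psi(\langle e,x\rangle/T)$. Every constant $Y\in[-1,1]$ gives a solution, for all $c$ and $\lambda$. Thus $(\Lambda,v)$ restores uniqueness for all law-independent data satisfying \ref{A1} and \ref{A2} if and only if $\mathcal V=\R^n$. In particular, $n+1$ is the least possible number of regimes for this class.

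\medskip
\noindent\textbf{Example 2} (the order condition). Take $n=m=1$, $b=y$, and $\xi=\pm T$ with equal probabilities. Let $g(x,\mu)=\int k(x-x')\,\mu(\mathrm dx')$, where $k$ is odd, bounded and Lipschitz, and $k(r)=r/T-2$ on $[T,3T]$. Let $|y|\le1/2$ and $Y=y\operatorname{sign}\xi$. The two atoms of $\mu_T$ are at distance $2T(1+y)$, so $g(X_T,\mu_T)=Y$. There are infinitely many solutions for every $\Lambda$, $v$, $c$ and $\lambda$.

\medskip
\noindent\textbf{Example 3} (the rate). In \eqref{eq:scalar}, take $g(x)=\psi(Lx)$, $T=2/L$ and $x=-cv_{\ell_0}T$, and suppose that $\lambda|\Lambda^{\ell_0\ell_0}|\le L/8$. Let $Y=1/2$ before the first jump and $Y=-1$ afterwards. If no jump occurs, then $g(X_T^Y)=1$. Hence $\Psi Y\ge2e^{-1/4}-1>1/2$ before the first jump, and so $\Psi Y\ge Y$. There is therefore a solution with $Y_0\ge1/2$. Reversing the signs gives one with $Y_0\le-1/2$. Thus, however large $c$ is, the linear dependence of the rate on $L$ in case \ref{S} cannot be improved.

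\section{Applications to Mean-Field Games}\label{sec:app}

In this section, controls are square-integrable $\mathbb F$-progressive processes.

\subsection{Indefinite LQ Games with Nonlinear Interactions}

Given a continuous $\mathbb F^\theta$-adapted process $\bar X$, a representative player has the state
\[
\mathrm dX_t=(AX_t+Bu_t+cv_{\theta_t})\dd t+\sum_i(C^iX_t+D^iu_t+\beta^i)\dd W^i_t,\qquad X_0=\xi,
\]
and minimizes
\begin{multline*}
\frac12\E\Bigl\{\int_0^T\bigl[X_t^\top QX_t+2X_t^\top Su_t+u_t^\top Ru_t+2X_t^\top q(\theta_t,\bar X_t)+2u_t^\top r(\theta_t,\bar X_t)\bigr]\dd t\\
+X_T^\top GX_T+2X_T^\top g(\theta_T,\bar X_T)\Bigr\}.
\end{multline*}
The matrices and the vectors $\beta^i$ are constant, and $Q,R,G$ are symmetric and possibly indefinite. The maps $q,r,g$ are bounded and Lipschitz. An equilibrium is a process $\bar X$ whose optimal state satisfies $\bar X_t=\E[X_t\mid\mathcal F_t^\theta]$.

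For a symmetric matrix $H$, write
\begin{gather*}
\mathcal Q(H)=Q+A^\top H+HA+\sum_iC^{i\top}HC^i,\qquad \mathcal R(H)=R+\sum_iD^{i\top}HD^i,\\
\mathcal S(H)=S+HB+\sum_iC^{i\top}HD^i.
\end{gather*}
We impose the equivalent cost condition of \cite{GWW} on the individual problem only.
\begin{enumerate}[label=\textbf{(H)},leftmargin=3em]
\item\label{H} There are $\delta>0$ and a symmetric $C^1$ function $H$ on $[0,T]$ such that $\mathcal R(H)\ge\delta I$, $H_T\le G$ and $\dot H+\mathcal Q(H)-\mathcal S(H)\mathcal R(H)^{-1}\mathcal S(H)^\top\ge0$.
\end{enumerate}

\begin{Proposition}
Assume \ref{H} and $\mathcal V=\R^n$. There are $c_0$ and $\lambda_0$ such that the game has exactly one equilibrium whenever $c\ge c_0$ and $\lambda\ge\max\{c,\lambda_0\}$. The constant $c_0$ depends on $q,r,g$ only through their supremum norms.
\end{Proposition}
\begin{proof}
We apply \cite[Theorem~4.1]{GWW}, with zero mean-field coefficients and both adjustment matrices equal to $H$. It gives the following facts. The equation
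\[
\dot\Phi+\mathcal Q(\Phi)-\mathcal S(\Phi)\Sigma^{-1}\mathcal S(\Phi)^\top=0,\qquad\Phi_T=G,\qquad\Sigma=\mathcal R(\Phi),
\]
has a solution with $\Sigma$ uniformly positive definite. This solution does not involve the chain. Put
\[
\bar A=A-B\Sigma^{-1}\mathcal S(\Phi)^\top,\quad \bar r=r+\sum_iD^{i\top}\Phi\beta^i,\quad \bar q=q+\sum_iC^{i\top}\Phi\beta^i-\mathcal S(\Phi)\Sigma^{-1}\bar r.
\]
For each $\bar X$, the unique optimal control is $u=-\Sigma^{-1}(\mathcal S(\Phi)^\top X+B^\top\varphi+\bar r)$, where
\[
\varphi_t=\E\Bigl[g(\theta_T,\bar X_T)+\int_t^T(\bar A^\top\varphi_s+\bar q+c\Phi_sv_{\theta_s})\dd s\Bigm|\mathcal F_t^\theta\Bigr].
\]
Taking conditional expectations in the state equation shows that $\bar X$ is an equilibrium if and only if
\[
\mathrm d\bar X_t=\bigl[\bar A\bar X_t-B\Sigma^{-1}(B^\top\varphi_t+\bar r)\bigr]\dd t+\mathrm d\Gamma_t,\qquad\bar X_0=\E\xi.
\]

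Set $Y_t=\varphi_t+(c/\lambda)\Phi_t\varpi_{\theta_t}$. Since $\varpi_{\theta_t}$ has drift $\lambda v_{\theta_t}$, the term $c\Phi v_\theta$ cancels. The driver and the terminal value of $Y$ are
\[
\bar A^\top\Bigl(y-\frac c\lambda\Phi\varpi_\ell\Bigr)+\bar q-\frac c\lambda\dot\Phi\varpi_\ell\qquad\text{and}\qquad g+\frac c\lambda G\varpi_\ell.
\]
For $\lambda\ge c$, the system for $(\bar X,Y)$ satisfies \ref{A1}, \ref{A2} and \ref{S}, with constants independent of $c$ and $\lambda$. Only $L$ involves the Lipschitz constants of $q,r,g$. Theorem~\ref{thm:main} gives a unique solution. It is $\mathbb F^\theta$-adapted, since the flow contains no Brownian term.
\end{proof}

\subsection{Games with Strategic Complementarities}

Given an $\mathbb F^\theta$-progressive flow of measures $\mu$, a player with state $X_t^u=\xi+\int_0^tu_s\dd s+\Gamma_t+\sigma W_t$ minimizes
\[
J(u)=\E\Bigl[\int_0^T\Bigl(\frac12u_t^\top u_t+F(\theta_t,X_t^u,\mu_t)\Bigr)\dd t+G(\theta_T,X_T^u,\mu_T)\Bigr].
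\]
Here $F$ and $G$ are Borel, $C^1$ in $x$, and normalized to vanish at $x=0$. They need not be convex. An equilibrium is a pair $(u,\mu)$ such that $u$ is optimal and $\mu_t=\operatorname{Law}(X_t^u\mid\mathcal F_t^\theta)$.

\begin{Proposition}
Suppose that $b=y$, $f=-\nabla_xF$ and $g=-\nabla_xG$ satisfy \ref{A1}, \ref{A2} and \ref{O}, and that \eqref{eq:thr} holds. Then the game has exactly one equilibrium.
\end{Proposition}
\begin{proof}
For fixed $\mu$, the functional $J$ is $C^1$ and bounded below. Its gradient is $u-Y^u$, where $Y^u$ is given by the second line of \eqref{eq:main} with $X=X^u$. Every equilibrium therefore solves \eqref{eq:main}, which proves uniqueness.

Let $(X^*,Y^*)$ be the solution of \eqref{eq:main}, and fix its flow of measures $\mu$. We must show that $Y^*$ minimizes $J$. Let $K$ be a Lipschitz constant of $U$. For a control $u$, let $\epsilon$ be the norm of $u-Y^u$ in $L^2(\mathrm dt\otimes\mathbb P)$, and put
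\[
e_t=\|Y_t^u-U(\theta_t,t,X_t^u,\mu_t)\|_{L^2}.
\]
Consider an interval $[t_0,t_1]$ of length $h$, where $(K+Lh)h\le1/2$. The flow of $U$ started from $(X^u_{t_0},\mu_{t_0})$ has the form $(X'_s,\mu_s)$. Put $Y'_s=U(\theta_s,s,X'_s,\mu_s)$ and $\delta=\sup_s\|Y_s^u-Y'_s\|_{L^2}$. The two forward equations and \eqref{eq:dec} give
\[
\sup_s\|X_s^u-X_s'\|_{L^2}\le h\delta+C\epsilon,\qquad \delta\le e_{t_1}+(K+Lh)(h\delta+C\epsilon).
\]
Hence $e_s\le C(e_{t_1}+\epsilon)$ on $[t_0,t_1]$. Since $e_T=0$, backward induction gives $\sup_te_t\le C\epsilon$. Gronwall's inequality for $X^u-X^*$ then yields $\|u-Y^*\|\le C\epsilon$.

By Ekeland's principle \cite{Ek}, a $C^1$ functional that is bounded below on a Hilbert space has a minimizing sequence whose gradients tend to zero. Such a sequence converges to $Y^*$, so $Y^*$ is optimal.
\end{proof}

For instance, take $f=0$ and $g^i(x,\mu)=\tanh(k\,\mathrm{med}_i(\mu)-x^i)$, where $k>0$ and $\mathrm{med}_i$ is the lower median of the $i$th marginal. Without noise and with $\xi=0$, this game has several equilibria when $(k-1)T>1$. A fast two-state chain restores uniqueness, with a speed $c$ that does not depend on $k$.

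\section{Concluding remarks}\label{sec:con}

In the spanning and ordered cases, a finite-state chain restores uniqueness although it has no smoothing property. This requires a minimal speed and a minimal rate, and for the scalar two-state model the minimal speed is now known exactly.

Our results do not cover coefficients that depend on the martingale integrands or a forward drift that depends on the full conditional law. We have also not decided the case of equality in Theorem~\ref{thm:sharp} or the exact threshold for more than two regimes.

\appendix
\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
\textit{Step 1: Extension.} Let $t_0=(t_1-h)^+$. The $2K$-Lipschitz fields on $[t_0,t_1]$ form a complete space for the supremum norm. For such a field $\widehat U$, define $\Theta\widehat U$ as the right-hand side of \eqref{eq:dec}, using $\widehat U$ in the flow and in $f$, and the given function $U(\cdot,t_1,\cdot)$ at time $t_1$. This function is bounded and Borel. By \eqref{eq:lip}, its Lipschitz constant is at most
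\[
(K+\gamma h)e^{\gamma h}\le\tfrac54e^{1/4}K\le2K.
\]
If two fields are at distance $\delta$, their flows from the same point are at distance at most $L_0h\delta e^{\gamma h}$. Their images under $\Theta$ therefore differ by at most
\begin{equation}\label{eq:contr}
(K+\gamma h)L_0h\delta e^{\gamma h}+L_0h\delta\le(2K+1)L_0h\delta\le\delta/4.
\end{equation}
So $\Theta$ has a fixed point. By the Markov property, its concatenation with $U$ is a decoupling field. If $f$ and $U$ do not depend on $\mu$, the iteration can be carried out among fields that do not depend on $\mu$.

\textit{Step 2: Existence.} Start the flow $(X_s,\mu_s)$ of $U$ from $(\xi,\operatorname{Law}\xi)$. Since $\xi,W,\theta$ are independent, $\mu_s$ is the conditional law of $X_s$. By \eqref{eq:dec} and the Markov property, a c\`adl\`ag version of $U(\theta_s,s,X_s,\mu_s)$ satisfies the backward equation.

\textit{Step 3: Uniqueness.} Let $K\ge1$ be a Lipschitz constant of $U$, and choose $\gamma$ and $h$ as in (i). Let $(X,Y)$ be a solution with $Y_{t_1}=U(\theta_{t_1},t_1,X_{t_1},\mu_{t_1})$. This identity holds for $t_1=T$.

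Let $(X',\mu')$ be the flow started from $(X_{t_0},\mu_{t_0})$ at time $t_0=(t_1-h)^+$, and put $Y'_s=U(\theta_s,s,X_s',\mu_s')$. Given the whole path of $\theta$, the variable $X_{t_0}$ has law $\mu_{t_0}$ and is independent of the later increments of $W$. Hence $\mu'_s=\operatorname{Law}(X'_s\mid\mathcal F_s^\theta)$.

Let $\delta=\sup_{s\in[t_0,t_1]}\|Y_s-Y_s'\|_{L^\infty}\le2M$. Then $|X_s-X_s'|\le L_0h\delta e^{\gamma h}$. The same bound holds for $\mathcal W_\infty(\mu_s,\mu_s')$, because the conditional law of $(X_s,X'_s)$ is a coupling. Comparing the backward equations as in \eqref{eq:contr} gives $\delta\le\delta/4$. Thus $Y_s=U(\theta_s,s,X_s,\mu_s)$ on $[t_0,t_1]$, and $(X,\mu)$ follows the flow there. Backward induction completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
Here $C$ depends only on $(\Lambda,v)$. By subdividing the segment from $0$ to $a$, it suffices to treat $|a|$ below a positive bound that does not depend on $z$.

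\textit{Step 1: Split the law of the chain.} By irreducibility, there is a sequence $j_0=\ell,j_1,\dots,j_p$ that visits every state and satisfies $\Lambda^{j_{k-1}j_k}>0$. For $\tau$ in the simplex $\Delta=\{0<\tau_1<\dots<\tau_p<1\}$, let $\theta^\tau$ be the path on $[t,t+h]$ that jumps from $j_{k-1}$ to $j_k$ at time $t+h\tau_k$ and has no other jumps. Since $\lambda h=1$, the density of these paths with respect to $\mathrm d\tau$ is at least
\[
q_0=e^{-\max_j|\Lambda^{jj}|}\prod_{k=1}^p\Lambda^{j_{k-1}j_k}.
\]
Choose $\chi\in C_c^1(\Delta)$ with $0\le\chi\le q_0$ and $\int\chi=\omega$. We may take the same $\omega\in(0,1/2]$ for all $\ell$. The law of the chain is the sum of the image of $\chi(\tau)\dd\tau$ and a positive measure of mass $1-\omega$. By \eqref{eq:lip}, the contribution of the latter measure to the difference under study is at most
\begin{equation}\label{eq:rest}
(1-\omega)e^{\gamma h}K|a|\le(1-\omega+2\gamma h)K|a|.
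\end{equation}

\textit{Step 2: Move the jump times.} The vectors $v_{j_{k-1}}-v_{j_k}$ span $\mathcal V$. Hence there is a linear map $\mathcal J:\mathcal V\to\R^p$ such that
\[
\sum_k(\mathcal Ja)_k(v_{j_{k-1}}-v_{j_k})=-a.
\]
Put $\varsigma=\mathcal Ja/(ch)$, and take $|a|$ so small that $\operatorname{supp}\chi+\varsigma\subset\Delta$. For $\tau\in\operatorname{supp}\chi$, we compare the flow from $z$ along $\theta^\tau$ with the flow from $z+a$ along $\theta^{\tau+\varsigma}$. Primes refer to the second flow.

Along $\theta^\tau$,
\[
\Gamma_{t+h}-\Gamma_t=ch\Bigl[v_{j_p}+\sum_k\tau_k(v_{j_{k-1}}-v_{j_k})\Bigr].
\]
Consequently, $R_s=a+(\Gamma'_s-\Gamma'_t)-(\Gamma_s-\Gamma_t)$ satisfies $R_{t+h}=0$. The two regime paths differ on a set of measure at most $h\sum_k|\varsigma_k|\le C|a|/c$. In particular, $|R_s|\le C|a|$.

Let
\[
e_s=\sup_{r\in[t,s],\,\bar x,\,w}|X'_r(\bar x+a,w)-X_r(\bar x,w)-R_r|.
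\]
This quantity is finite because $U$ is bounded. At time $s$, the paired particles are within distance $e_s+|R_s|$, and so are the two measures. By \eqref{eq:flow},
\[
e_s\le\gamma\int_t^s(e_r+C|a|)\dd r+C\rho|a|/c.
\]
Gronwall's inequality and $R_{t+h}=0$ give
\begin{equation}\label{eq:close}
\dist(Z'_{t+h},Z_{t+h})\le C(\gamma h+\rho/c)|a|.
\end{equation}

\textit{Step 3: Change variables.} Let $I(z,\tau)$ be the expectation over $W$ of $\varphi(j_p,Z^{t,z}_{t+h})$ along $\theta^\tau$. Then
\begin{align*}
\int\chi(\tau)[I(z+a,\tau)-I(z,\tau)]\dd\tau
={}&\int[\chi(\tau)-\chi(\tau-\varsigma)]I(z+a,\tau)\dd\tau\\
&+\int\chi(\tau)[I(z+a,\tau+\varsigma)-I(z,\tau)]\dd\tau.
\end{align*}
The first term on the right has norm at most $CM|\varsigma|\le CM\lambda|a|/c$. By \eqref{eq:close}, the second has norm at most $CK(\gamma h+\rho/c)|a|$. Adding \eqref{eq:rest} proves the lemma.
\end{proof}

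\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

\begin{proof}
Here $C$ may depend on $U$ and on the data. Define the order defect
\[
\delta(t)=\sup\bigl\{(V^i(\ell,s,z)-V^i(\ell,s,z'))^+:\ s\in[t,T],\ z\preceq z',\ \ell\in\mathbb D,\ 1\le i\le n\bigr\}.
\]
It is nonincreasing and bounded by $2M$. Fix $t$ and $z\preceq z'$, and consider the two flows along the same regime path.

\textit{Step 1: The forward equation.} Let $e_s$ be the supremum of $(X_r^i(\bar x,w)-X_r'^i(\bar x',w))^+$ over $r\in[t,s]$, $\bar x\le\bar x'$, $i$, $w$ and all regime paths. It is finite by \ref{O} and the boundedness of $U$. For each such pair, write $Z_s=(X_s(\bar x,w),\mu_s)$, and define $Z'_s$ in the same way. An ordered coupling of the initial measures gives $Z_s\preceq Z_s'+e_s\mathbf 1$. Hence
\[
V^i(\theta_s,s,Z_s)-V^i(\theta_s,s,Z'_s)\le\delta(s)+Ce_s.
\]
When $X_s^i>X_s'^i$, the same bound holds for $U^i$, since $\kappa_s\ge0$. As $b^i$ is nondecreasing in $y^i$, the derivative of $X_s^i-X_s'^i$ is then at most $C(e_s+\delta(s))$. Gronwall's inequality yields
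\begin{equation}\label{eq:eT}
e_T\le C\int_t^T\delta(s)\dd s.
\end{equation}

\textit{Step 2: The backward equation.} For $y\in\R$, put
\[
\widetilde f^i(\ell,s,z,y)=f^i(\ell,s,z,y-\kappa_sx^i)-\kappa_sb^i(\ell,s,x^i,y-\kappa_sx^i)-\dot\kappa_sx^i.
\]
This function is Lipschitz in $(z,y)$. Its difference quotients in $x^i$ are at least $-L-\kappa_sL_0-\kappa_sL-\dot\kappa_s\ge0$. By \ref{O}, it is therefore nondecreasing in $z$. So is the terminal value $V^i(\ell,T,z)=g^i(\ell,z)+Lx^i$.

Let $V_s=V^i(\theta_s,s,Z_s^{t,z})$, $V'_s=V^i(\theta_s,s,Z_s^{t,z'})$ and $D_s=V_s-V_s'$. The noises cancel in $X-X'$, so $D$ is bounded. By \eqref{eq:dec} and the product rule,
\[
D_s=\E\Bigl[D_T+\int_s^T\bigl(\widetilde f^i(\theta_r,r,Z_r^{t,z},V_r)-\widetilde f^i(\theta_r,r,Z_r^{t,z'},V_r')\bigr)\dd r\Bigm|\mathcal F_s\Bigr].
\]
Since $Z_r^{t,z}\preceq Z_r^{t,z'}+e_T\mathbf 1$, we have $D_T\le Ce_T$. The integrand can be written as $a_rD_r+k_r$, with $a,k$ bounded and adapted, $|a_r|\le C$ and $k_r\le Ce_T$. Solving this linear equation gives $D_t\le Ce_T$.

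By \eqref{eq:eT}, it follows that $\delta(t)\le C\int_t^T\delta(s)\dd s$. Hence $\delta=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}(i)}\label{app:sub}

\begin{proof}
We construct an invariant region for the field and its gradient. Its boundary is built from the traveling wave of critical amplitude. The letters $A,B,S,P,Q$ have a local meaning in this proof.

\textit{Step 1: Reduction to a hyperbolic system.} For a constant $g_0$, the substitution
\[
(X_t,Y_t,g)\longmapsto(X_t+g_0(T-t),\,Y_t-g_0,\,g-g_0)
\]
preserves the form of \eqref{eq:scalar}. We may thus assume that $\sup g=-\inf g$. Label the states so that $v_1>0>v_2$, and put
\[
\nu=c(v_1-v_2),\quad \alpha=cv_1/\nu,\quad\beta=1-\alpha,\quad\eta=\min\{\alpha,\beta\},\quad q=\lambda(\Lambda^{12}+\Lambda^{21}).
\]
Since $v$ is centered, $\lambda\Lambda^{12}=q\alpha$ and $\lambda\Lambda^{21}=q\beta$. The hypothesis reads $|g|\le a\nu$, where $a=(\osc g)/(2\nu)<\eta$.

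Assume first that $g$ is smooth and constant near each of $\pm\infty$. Consider
\begin{equation}\label{eq:pde}
\partial_tU_\ell+(U_\ell+cv_\ell)\partial_xU_\ell+\lambda\sum_j\Lambda^{\ell j}U_j=0,\qquad U_\ell(T,\cdot)=g.
\end{equation}
This system is diagonal, hence symmetric hyperbolic. It has a local smooth solution with bounded derivatives, which continues backward in time as long as $U$ and $\partial_xU$ stay bounded. This follows from \cite[Chapter~2]{Ma} and finite speed of propagation. By Dynkin's formula, the solution is a decoupling field. In particular, $|U_\ell|\le a\nu$.

Set $s=q(T-t)$, $y=-qx/\nu$ and
\[
A=\alpha+\frac{U_1}\nu,\quad B=\beta-\frac{U_2}\nu,\quad S=A+B,\quad r=S-1,\quad P=\frac{\partial_xU_1}q=-A_y,\quad Q=\frac{\partial_xU_2}q=B_y.
\]
Then $|A-\alpha|\le a$ and $|B-\beta|\le a$, so $A$ and $B$ stay in a compact subset of $(0,1)$. With $D_+=\partial_s+A\partial_y$ and $D_-=\partial_s-B\partial_y$, equation \eqref{eq:pde} gives
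\begin{equation}\label{eq:char}
\begin{aligned}
D_+A&=-\alpha r,&\qquad D_+S&=SQ-r,&\qquad D_+P&=P^2+\alpha(Q-P),\\
D_-B&=-\beta r,& D_-S&=SP-r,& D_-Q&=Q^2+\beta(P-Q).
\end{aligned}
\end{equation}

\textit{Step 2: The barrier.} For $|A-\alpha|<\eta$, define $B_*=B_*(A)>0$ by
\[
\beta A^2+\alpha B_*^2=\alpha\beta+\eta^2.
\]
As $A$ increases over this interval, $B_*$ decreases from $\beta+\eta$ to $\beta-\eta$. Thus $A,B_*\in(0,1)$. Put
\[
S_*=A+B_*,\qquad r_*=S_*-1,\qquad \tau=\frac{1-B_*}A=1-\frac{r_*}A>0,\qquad u=A-\alpha S_*.
\]
We have $r_*>0$, because $\beta A^2+\alpha(1-A)^2=\alpha\beta+(A-\alpha)^2<\alpha\beta+\eta^2$. The equation defining $B_*$ can also be written as
\begin{equation}\label{eq:ell}
u^2+\alpha\beta(S_*^2-1)=\eta^2.
\end{equation}
Since $\eta\le\beta$, this gives $\alpha S_*^2\le1$, and hence $\alpha S_*\le1$.

Define
\[
p(A,S)=\frac{\alpha r_*}A+\alpha\log\frac S{S_*},\qquad F(A,S)=p^2-\alpha p+\alpha(S-1)\Bigl(\frac1S+\partial_Ap\Bigr).
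\]
We claim that
\begin{equation}\label{eq:bar}
p(A,1)>0,\qquad Ap(A,S)\le\alpha(S-1)\ \text{ for }S\ge S_*,\qquad F(A,S)\le0\ \text{ for }A\le S\le S_*.
\end{equation}
The first claim follows from $A<1$ and $\log S_*<r_*$. The second is an equality at $S=S_*$, and $\partial_S(Ap)=\alpha A/S\le\alpha$.

\textit{Step 3: Proof of the third claim.} From $\mathrm dS_*/\mathrm dA=(\alpha S_*-A)/(\alpha B_*)$, we obtain
\[
\partial_Ap=\frac{\alpha\tau}A-\frac1{S_*}.
\]
Since $p(A,S_*)=\alpha(1-\tau)$, it follows that $F(A,S_*)=0$. It therefore suffices to show that $\partial_SF\ge0$ on $[A,S_*]$. Differentiation gives
\[
\frac S\alpha\,\partial_SF=2p-\alpha+\frac1S+S\,\partial_Ap=\frac{\alpha r_*}A+\frac{\alpha\tau(S-A)}A+\phi(S),
\]
where $\phi(S)=2\alpha\log(S/S_*)+1/S-S/S_*$.

The function $\phi$ is convex on $(0,S_*]$, because $\phi''=2(1-\alpha S)/S^3$. Moreover, $\phi(S_*)=-r_*/S_*$ and $\phi'(S_*)=-k$, where $k=(1-\alpha S_*+\beta S_*)/S_*^2\ge0$. Consequently,
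\[
\frac S\alpha\,\partial_SF\ge N(S):=\frac{\alpha r_*}A+\frac{\alpha\tau(S-A)}A-\frac{r_*}{S_*}+k(S_*-S).
\]
For $A\le S\le1$,
\[
N(S)\ge r_*\Bigl(\alpha-\frac1{S_*}+k\Bigr)=r_*\Bigl(\alpha-\frac{2\alpha}{S_*}+\frac1{S_*^2}\Bigr)\ge\alpha r_*\Bigl(1-\frac1{S_*}\Bigr)^2\ge0.
\]

As $N$ is affine, it remains to check that $N(S_*)\ge0$. We have
\[
A^2S_*N(S_*)=\alpha S_*B_*(1-B_*)-r_*Au.
\]
This is nonnegative if $u\le0$. If $u>0$, we use $r_*\le B_*$, $A=\alpha S_*+u$ and $1-B_*=\alpha-\beta r_*+u$ to get
\[
A^2S_*N(S_*)\ge B_*\bigl[\alpha S_*(1-B_*)-Au\bigr]=B_*\bigl[S_*(\alpha^2-\alpha\beta r_*)-u^2\bigr].
\]
By \eqref{eq:ell} and $\eta\le\alpha$, we have $\alpha^2-\alpha\beta r_*\ge u^2$. Since $S_*\ge1$, this completes the proof of \eqref{eq:bar}.

\textit{Step 4: Invariance.} Let $\widetilde p(B,S)$ be the function obtained from $p$ by exchanging $(A,\alpha)$ and $(B,\beta)$. It satisfies the analogue of \eqref{eq:bar}. Put
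\[
\varepsilon=(\Lambda^{12}+\Lambda^{21})\min\Bigl\{\min_{|A-\alpha|\le a}p(A,1),\ \min_{|B-\beta|\le a}\widetilde p(B,1)\Bigr\}>0,
\]
and define
\[
E_0=\beta A^2+\alpha B^2-\alpha\beta-\eta^2,\qquad E_1=P-p(A,S),\qquad E_2=Q-\widetilde p(B,S).
\]
At $s=0$ we have $S=1$ and $P=Q=g'/q$, so all three functions are nonpositive. Fix a compact interval of smooth existence, and let $e(s)$ be the supremum of $\max\{E_0,E_1,E_2,0\}$ over $[0,s]\times\R$.

Since $E_0=\alpha(B+B_*)(S-S_*)$, we have $(S-S_*)^+\le Ce(s)$. By \eqref{eq:bar} and the smoothness of $F$, this implies $F(A,S)\le Ce(s)$. When we compute $D_+E_1$ from \eqref{eq:char}, the terms in $Q$ cancel. On $\{E_1>0\}$ we obtain
\[
D_+E_1=P^2-\alpha P+\alpha r\Bigl(\frac1S+\partial_Ap\Bigr)=F(A,S)+E_1(P+p-\alpha)\le Ce(s).
\]
By symmetry, $D_-E_2\le Ce(s)$ on $\{E_2>0\}$. On $\{E_0>0\}$, the second claim in \eqref{eq:bar} and its analogue give
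\[
\partial_sE_0=2\beta A(AP-\alpha r)+2\alpha B(BQ-\beta r)\le2\beta A^2E_1+2\alpha B^2E_2\le2e(s).
\]
Integrating each inequality along the corresponding curves gives $e(s)\le C\int_0^se$. Hence $e=0$.

It follows that $S\le S_*$ and $P\le p\le\alpha$. Likewise, $Q\le\beta$. Also, $D_+P\ge\alpha(Q-P)$ and $D_-Q\ge\beta(P-Q)$, so the minimum principle gives $P,Q\ge-\|g'\|_\infty/q$. The smooth solution is therefore global, and
\begin{equation}\label{eq:grad}
|\partial_xU_\ell|\le\max\{q,\|g'\|_\infty\}.
\end{equation}

\textit{Step 5: Lipschitz data.} For general $g$, mollify $x\mapsto g(\max\{-j,\min\{x,j\}\})$ and let $j\to\infty$. This gives approximations as in Step~1 that converge locally uniformly. They satisfy $|g_j|\le a\nu$, $g_j'\le\varepsilon\lambda$ and $\|g_j'\|_\infty\le\|g'\|_\infty$. By \eqref{eq:grad} and \eqref{eq:pde}, the corresponding fields are uniformly Lipschitz in $(t,x)$. A subsequence converges locally uniformly, and so do the flows. Identity \eqref{eq:dec} passes to the limit, and Lemma~\ref{lem:local}(ii) completes the proof.
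\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}(ii)}\label{app:super}

\begin{proof}
After centering $g$ as in \ref{app:sub}, we have $g(\pm\infty)=\pm a$ with $a>cv_*$. By reflection, we may assume that $v_*=\max_\ell v_\ell$. Choose $x_1<0$ such that $g(x_1)+cv_*=-2\epsilon<0$. Take $T\ge|x_1|/\epsilon$ and $x=\epsilon T$.

Let $G(z)=\int_0^zg$, and put
\[
J(Y)=\E\Bigl[\frac12\int_0^TY_t^2\dd t-G(X_T^Y)\Bigr].
\]
Since $G$ is convex,
\begin{equation}\label{eq:desc}
J(\Psi Y)-J(Y)\le\E\int_0^T\Bigl[\frac{(\Psi Y)^2-Y^2}2-\Psi Y\,(\Psi Y-Y)\Bigr]\dd t=-\frac12\E\int_0^T(\Psi Y-Y)^2\dd t\le0.
\end{equation}

The iterates of $\Psi$ started from the constant $a$ decrease to a solution $Y^+$. By \eqref{eq:desc}, Jensen's inequality and \eqref{eq:small},
\[
J(Y^+)\le J(a)\le\frac{a^2T}2-G\bigl((a+\epsilon)T+\E\Gamma_T\bigr)=-\frac{a^2T}2-a\epsilon T+o(T).
\]

For the constant process $Y=g(x_1)$, we have $X_T^Y\le-\epsilon T\le x_1$ on every regime path. Thus $\Psi Y\le Y$, and the iterates decrease to a solution $Y^-$ whose terminal state is negative. Since $G(z)\le-az$ for $z\le0$,
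\[
J(Y^-)\ge\E\int_0^T\Bigl[\frac12(Y_t^-)^2+aY_t^-\Bigr]\dd t+a\epsilon T+a\,\E\Gamma_T\ge-\frac{a^2T}2+a\epsilon T-O(1).
\]
For large $T$ we have $J(Y^+)<J(Y^-)$, so the two solutions are different.
\end{proof}

\end{document}
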